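# Dimension-free rates for smooth optimal transport require exponentially large semidefinite blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sum-of-squares estimators of smooth transport maps have a cost whose exponent does not depend on the dimension $d$. They rely on one semidefinite constraint whose order grows with the required precision. We determine what is lost when it is replaced by any number of constraints of bounded order $k$. Let $m$ be the least degree at which the polynomials in $d$ variables span at least $k$ dimensions. As the smoothness tends to infinity, the number of blocks needed for precision $\varepsilon$ behaves like $\varepsilon^{-\theta}$. We show that $\theta$ is within an absolute factor of $d/(2m)$ for all $d,k\ge2$, and is asymptotic to $d/(2m)$ when $d$ and $m$ are large. A dimension-free exponent therefore requires blocks of order exponential in $d$, and we compute the base of the exponential. The lower bound allows arbitrary features, auxiliary variables and quadratic penalties. It extends to distribution-free guarantees on the estimated maps.

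## 1 Introduction

Smoothness makes optimal transport (OT) maps easier to estimate. The minimax squared $L^2$ error from $n$ samples approaches $1/n$ as the number of derivatives grows (Hütter and Rigollet, 2021). Using this smoothness in computations is harder, because the dual problem has a continuum of inequality constraints. Building on Rudi et al. (2020), Vacher et al. (2021) wrote the slack of these constraints as a kernel sum of squares (SoS). Muzellec et al. (2021) showed that the resulting semidefinite program estimates very smooth maps at nearly the minimax rate. Its cost is polynomial in $n$ with a dimension-free exponent, and with constants that may be exponential in $d$.

The expensive part of the method is the spectral decomposition of one large matrix. Muzellec et al. shrink this matrix by a Nyström approximation, of rank at most 100 in their experiments, and leave the effect on the rates open. One could also use many small matrices, for instance local Nyström models or the scaled diagonally dominant certificates of Ahmadi and Majumdar (2019). This raises the question of how much smoothness semidefinite constraints of a given order can exploit.

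Existing lower bounds do not answer it. Fawzi (2019) and Averkov (2019) proved that semidefinite and SoS cones have no *exact* description with smaller blocks. Their Ramsey arguments give no polynomial rate, and approximation can be very cheap when exact description is impossible. For example, $O(\log(1/\varepsilon))$ linear inequalities approximate a disc (Ben-Tal and Nemirovski, 2001). Bounds for approximate descriptions concern growth with the dimension at moderate precision (Braun et al., 2015; Lee et al., 2015; Song and Parrilo, 2021; Kothari and Lin, 2026). Here the dimension is fixed, $\varepsilon$ tends to zero, and the blocks may be far larger than $d$. We know of no earlier bound in this regime that remains polynomial in $1/\varepsilon$, with a fixed exponent, as the smoothness grows.

**Contributions.** For $d,k\ge2$, put
$$m_k=\min\Big\{m\ge1:\binom{d+m}{d}\ge k\Big\}.$$

1. **A lower bound for every block order.** Consider any program with constraints fixed in advance that computes OT to precision $\varepsilon$ whenever the map is smooth. If its blocks have order at most $k$, it has $\varepsilon^{-\Omega(d/m_k)}$ of them, however much smoothness is assumed (Theorem 1). A corresponding bound holds for estimators of the maps (Corollary 5).

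2. **Sharp exponents.** An explicit program attains the exponent $d/(2m_k)$ in the limit of large smoothness. This is optimal up to an absolute factor, and up to a factor $1-o(1)$ as $\min(d,m_k)\to\infty$ (Theorem 7). In particular, the least block order compatible with the exponent $1$, that is, with about $n$ blocks at precision $1/n$, is
$$k=\big(3\sqrt3/2\big)^{d+o(d)}.$$

## 2 Notations and background

Let $d\ge2$ and $X=[-1,1]^d$. For probability measures $\mu,\nu$ on $X$, we use the Brenier form of the dual problem,
$$\mathrm{OT}(\mu,\nu)=\inf\big\{\langle f,\mu\rangle+\langle g,\nu\rangle:\ f(x)+g(y)\ge x\cdot y\text{ on }X\times X\big\}.$$
The space $\mathcal P_m$ of polynomials of degree at most $m$ carries the Euclidean norm of the coefficients. Lebesgue measure and cardinality are both written $|\cdot|$. Positive constants $c,C$ may depend on the fixed integers $d,s,k,m,\ell$. They never depend on $\varepsilon$, on $n$ or on the program.

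**Assumption 1 ($s$-smooth pairs).** Let $s\ge3$. Let $\mathcal F_s$ be the set of $f\in C^\infty(\mathbb R^d)$ that equal $|x|^2/2$ outside $X$ and satisfy
$$\tfrac12I\preceq\nabla^2f\preceq2I,\qquad|\partial^\alpha f|\le1\quad(3\le|\alpha|\le s).$$
We assume that $\mu$ is a probability measure on $X$ and that $\nu=(\nabla f)_\#\mu$ for some $f\in\mathcal F_s$.

For such a pair, $\nabla f$ maps $X$ onto itself and $(f,f^*)$ are optimal potentials. Taylor's formula for $f^*$ gives
$$F_f(x,y):=f(x)+f^*(y)-x\cdot y=(y-\nabla f(x))^\top M_f(x,y)\,(y-\nabla f(x)),\tag{1}$$
where $M_f(x,y)=\int_0^1(1-\tau)\nabla^2f^*\big((1-\tau)\nabla f(x)+\tau y\big)\,d\tau$. We have $\frac14I\preceq M_f\preceq I$, and the derivatives of $M_f$ up to order $s-2$ are bounded uniformly over $\mathcal F_s$. An identity of this form underlies the SoS representation of Vacher et al. (2021).

**Definition.** An *$(N,k)$-program* is a problem of the form
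$$V(\mu,\nu)=\inf_{w\in\mathcal W}\ \langle f_w,\mu\rangle+\langle g_w,\nu\rangle+\pi(w)+\|\Xi(w)\|^2\quad\text{subject to}\quad A_j(w)\succeq0,\ \ j=1,\dots,N.\tag{2}$$
Here $N\geq1$, and $\mathcal W$ is a real affine space of any dimension. The maps $w\mapsto f_w,g_w\in C(X)$, $\pi(w)\in\mathbb R$, $\Xi(w)$ and $A_j(w)$ are affine and do not depend on $(\mu,\nu)$. The values of $\Xi$ lie in a Hilbert space, and the $A_j(w)$ are symmetric matrices of order at most $k$. The program has *precision* $\varepsilon$ if $|V-\mathrm{OT}|\le\varepsilon$ on all $s$-smooth pairs.

Variables and equality constraints are not counted. A scalar inequality counts as one block. For fixed filling points, the definition covers all the primal programs in Section 4 of Muzellec et al. (2021): trace or Frobenius regularization, hard or quadratically penalized constraints, and exact or Nyström features.

Their basic program is precise in this sense. Let $s>d+2$ and $X'=(-2,2)^d$. Take potentials in $H^s(X')$, features in $H^{s-2}(X'\times X')$, and a fine grid of $k$ filling points. This gives one block $A$ of order $k$. By Theorem 8 of Vacher et al. (2021), every feasible point satisfies, on $X'\times X'$,
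$$f_w(x)+g_w(y)-x\cdot y\ge-\lambda_0\big(1+\|f_w\|_{H^s}+\|g_w\|_{H^s}+\operatorname{tr}A\big),\qquad\lambda_0=C_{d,s}\,k^{-\frac{s-2-d}{2d}}.\tag{3}$$
By (1), the pair $(f,f^*)$ is feasible with bounded norms and trace. With both regularizers equal to $\lambda\ge\lambda_0$, the penalties absorb the right side of (3), and the precision is $O(\lambda)$. So one block of order $\varepsilon^{-2d/(s-2-d)}$ suffices, up to a constant, and this exponent vanishes as $s\to\infty$. We now show that no such gain is possible when $k$ stays bounded.

## 3 Lower bounds for every block order

The obstruction is a count of information. Up to the relevant precision, a vector in $\mathbb R^k$ carries $O(k\log(1/\varepsilon))$ bits. Some block must account for a share $1/N$ of the gap $F_f$, and must therefore locate the graph of $\nabla f$ over a set of measure about $1/N$. We show that a fixed function can do this only for a very small proportion of the potentials $f$. The difficulty is that the features are arbitrary, so neither the function nor the set has any regularity.

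**Theorem 1.** *Let $d,k\ge2$, $s,\ell\ge3$ and $m$ be integers such that*
$$2\ell k(d+1)\binom{d+\ell}{d}\le\binom{d+m}{d}.\tag{4}$$
*Every $(N,k)$-program of precision $\varepsilon\in(0,1)$ satisfies*
$$N\ge c\,\varepsilon^{-\gamma},\qquad\gamma=\Big(1-\frac2\ell\Big)\frac{d}{2(m+5)}.$$

**Proof.** Put $\sigma=\sqrt\varepsilon$. We may assume that $\sigma$ is small. The proof has three parts.

1. We extract from the program a finite dictionary of nonnegative functions, whose short sums reproduce the gaps up to constant factors.
2. We show that each potential in a polynomial family is detected by one element of the dictionary.
3. We bound the volume of the set of potentials that a single function detects.

**A finite dictionary.** Fix $\chi\in C_c^\infty((-1,1)^d)$ equal to $1$ on $\Omega'=[-\frac34,\frac34]^d$, and put $f_p=|x|^2/2+\chi p$. Choose $c_0\in(0,1/16]$ such that $f_p\in\mathcal F_s$ for all $p(x)=a\cdot x$ with $|a|\le c_0$. Let $B$ be a ball centred at $0$ in $\mathcal P_{m+2}$, of radius at most $1$, so small that $f_p\in\mathcal F_s$ and $|\nabla f_p-\mathrm{id}|\le c_0/4$ for $p\in B$. Set
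$$\Omega=[-\tfrac12,\tfrac12]^d,\qquad Z=\{(x,y):x\in\Omega,\ |y-x|\le c_0\},\qquad S_p(x,y)=|y-x-\nabla p(x)|^2.$$

**Proposition 2.** *There is a set $\mathcal D$ of nonnegative Borel functions on $Z$, with $|\mathcal D|\le CN^{1+k/2}\sigma^{-k}$, that has the following property. For each $p\in B$, some sum $\Sigma_p$ of at most $R=kN+1$ elements of $\mathcal D$, with repetitions allowed, satisfies*
$$C_1^{-1}(S_p+\sigma^2)\le\Sigma_p\le C_1(S_p+\sigma^2)\quad\text{on }Z,$$
*where $C_1\geq1$ is an absolute constant.*

The proofs of this proposition and of the two lemmas below are in Appendix A.

**Detection.** Let $h$ be the reciprocal of an integer, with $h\asymp\sigma^{1/\ell}$. Cut each slice $\Omega\cap\{x_d=\text{const}\}$ into $(d-1)$-dimensional cubes of side $h$, which we call *cells*. A cell has the form $Q=x_Q+[0,h)^{d-1}\times\{0\}$. Let $J_Qp$ be the Taylor polynomial of $p$ of degree $\ell$ at $x_Q$, and define
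$$Y_p(x)=x+\nabla J_Qp(x)\qquad(x\in Q,\ p\in\mathcal P_{m+2}).$$
On $Q$ we have $|\nabla J_Qp-\nabla p|\le C\|p\|h^\ell$. We take $h/\sigma^{1/\ell}$ small enough that this is at most $\sigma/2$ for $p\in B$ and for the polynomials (7) below, whose norms are bounded by a constant.

Put $t=K\sigma$ with $K^2=768\,d\,C_1^2$. To $\phi\in\mathcal D$ we associate $\beta=\min\{1,\phi/(4C_1t^2)\}$, extended by zero outside $Z$, and the functions
$$\beta_\rho(x,y)=\frac1{2\rho}\int_{-\rho}^{\rho}\beta(x,y+\tau e_d)\,d\tau,\qquad\Gamma=\beta_t-16d\,\beta_\sigma\le1.$$
Let $\eta=1/(48C_1^2R)$. We say that $\phi$ *detects* $p\in B$ if
$$\int_\Omega\Gamma(x,Y_p(x))\,dx\ge\eta.\tag{5}$$

Every $p\in B$ is detected by some $\phi\in\mathcal D$. Indeed, for $|\tau|\le t$ the point $(x,Y_p(x)+\tau e_d)$ lies in $Z$, and there
$$\tau^2/2\le S_p+\sigma^2\le2\tau^2+2\sigma^2.$$
No term of $\Sigma_p$ is truncated at these points. Summing over the terms, we get $\sum\beta_t\ge1/(24C_1^2)$ and $\sum\beta_\sigma\le K^{-2}$ at $(x,Y_p(x))$. Hence $\sum\Gamma\ge1/(48C_1^2)$, and one term satisfies (5).

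**Two estimates.** The first estimate says that the average of a nonnegative function over a hyperplane rarely grows by a large factor under a small translation. It plays the role of the corruption bound of Razborov (1992), and of the sampling inequality for the Radon transform of Klartag and Regev (2011).

**Lemma 3.** *For $0\le g\in L^2([0,1]^{d-1}\times\mathbb R)$, let $\mathcal Rg(a,b)=\int_{[0,1]^{d-1}}g(\xi,a\cdot\xi+b)\,d\xi$. For every $\tau\in\mathbb R$,*
$$\big\|\big(\mathcal Rg(a,b+\tau)-d\,\mathcal Rg(a,b)\big)_+\big\|_{L^2([0,1]^{d-1}\times\mathbb R)}\le(4\pi|\tau|)^{\frac{d-1}2}\|g\|_2.$$

The second estimate says that a large space of polynomials is rarely small at a point. It supplies the sharp exponent $d/m$. It is in the spirit of the colength inequality of de Fernex et al. (2004) and the nonconcentration inequalities of Gressman (2022).

**Lemma 4.** *Let $I\subset\mathcal P_m$ be a subspace of codimension at most $\frac1{d+1}\binom{d+m}d$, with orthonormal basis $(q_i)$. For $0<\delta\le1$,*
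$$\big|\{x\in\Omega:\max_i|q_i(x)|<\delta\}\big|\le C\delta^{d/m},$$
*where $C$ does not depend on $I$.*

**One function detects few potentials.** Fix $\phi\in\mathcal D$, and let $B_\phi\subset B$ be the set of polynomials that it detects. Put $\kappa=2\ell k$. Choose $\delta=cR^{-m/d}$ so that the bound of Lemma 4 is at most $\eta/2$, and put
$$\Theta=\Big(\frac{\sigma}{h\delta}\Big)^{\frac{d-1}2}.$$
Let $B(\rho)$ be the ball of radius $\rho$ about $0$ in $\mathcal P_{m+2}$. We construct cells $Q_1,\dots,Q_\kappa$ and functions $\Phi_0=1,\Phi_1,\dots,\Phi_\kappa$ from $\mathcal P_{m+2}$ to $[0,1]$. The function $\Phi_i$ will depend on $p$ only through $J_{Q_1}p,\dots,J_{Q_i}p$. For all $\rho>0$ it will satisfy
$$\int_{B_\phi}\Phi_i\ge\frac{c}{R\log(2R)}\int_{B_\phi}\Phi_{i-1},\qquad\int_{B(\rho)}\Phi_i\le C\,\Theta\int_{B(\rho+C)}\Phi_{i-1}.\tag{6}$$

**a) Choice of the next cell.** Let $I$ consist of the $q\in\mathcal P_m$ with $J_{Q_1}q=\dots=J_{Q_{i-1}}q=0$. Its codimension is at most $\kappa\binom{d+\ell}d$, so Lemma 4 applies by (4). Outside a set of measure at most $\eta/2$, we can therefore partition $\Omega$ into at most $C\log(2R)$ Borel sets $D$ with the following property. To each $D$ correspond one basis element $q$ of $I$ and one $\delta'\in\{\delta,2\delta,4\delta,\dots\}$ such that $\delta'\le|q|<2\delta'$ on $D$.

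For a cell $Q$ and a set $D$, define
$$G_{Q,D}(p)=\Big(h^{1-d}\int_{Q\cap D}\Gamma(x,Y_p(x))\,dx_1\cdots dx_{d-1}\Big)_+\in[0,1].$$
This depends only on $J_Qp$. Let $\mathbb E_Q$ denote the average over the cell containing a uniform point of $\Omega$. Since $\Gamma\le1$, condition (5) gives
$$\sum_D\mathbb E_Q\,G_{Q,D}(p)\ge\eta/2\qquad(p\in B_\phi).$$
Multiply by $\Phi_{i-1}$ and integrate over $B_\phi$. By Fubini's theorem, there is a pair $(Q,D)$ such that $\Phi_i=\Phi_{i-1}G_{Q,D}$ satisfies the first inequality in (6). Set $Q_i=Q$.

**b) Perturbations that the earlier cells do not see.** Let $q,\delta'$ correspond to the chosen $D$, and write $\bar x=(x_1,\dots,x_{d-1})$. For $(a,b)\in[0,1]^{d-1}\times[0,1]$, put
$$\psi_{a,b}(x)=(x_d-x_{Q,d})\;q(x)\;\big(a\cdot(\bar x-\bar x_Q)+hb\big)\in\mathcal P_{m+2}.\tag{7}$$
This is a multiple of $q$, so its Taylor polynomials at the earlier cells vanish. Thus $\Phi_{i-1}(p+\psi_{a,b})=\Phi_{i-1}(p)$. Since $\|\psi_{a,b}\|\le C$, translating $p$ and averaging over $(a,b)$ gives
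$$\int_{B(\rho)}\Phi_i\le\int_{B(\rho+C)}\Phi_{i-1}(p)\int_{[0,1]^d}G_{Q,D}(p+\psi_{a,b})\,da\,db\;dp.$$
It remains to bound the inner integral by $C\Theta$ for every $p$.

Write $x=x_Q+(h\xi,0)$ for the points of $Q$. Both $\psi_{a,b}$ and $J_Q\psi_{a,b}$ are divisible by $x_d-x_{Q,d}$, so their gradients on $Q$ are parallel to $e_d$. Therefore
$$Y_{p+\psi_{a,b}}(x)=Y_p(x)+\big(hq(x)(a\cdot\xi+b)+r\big)e_d,\qquad|r|\le\sigma/2.\tag{8}$$
Put $t_1=2t/(h\delta')$ and $t_2=\sigma/(4h\delta')$. If $t_1>1$, then $\Theta\ge c$ and the bound follows from $G_{Q,D}\le1$. Otherwise define
$$g(\xi,\lambda)=\mathbf 1_D(x)\,\mathbf 1_{|\lambda|\le d+1}\;\beta\big(x,Y_p(x)+hq(x)\lambda e_d\big),$$
so that $\|g\|_2\le C$. Let $\tau_1,\tau_2$ be uniform on $[-t_1,t_1]$ and $[-t_2,t_2]$.

We have $r+[-t,t]\subset[-2t,2t]$ and $r+[-\sigma,\sigma]\supset[-\sigma/2,\sigma/2]$. Using (8), the bounds $\delta'\le|q|<2\delta'$ and a change of variable, we obtain for $x\in Q\cap D$
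$$\beta_t(x,Y_{p+\psi_{a,b}}(x))\le4\,\mathbb E\,g(\xi,a\cdot\xi+b+\tau_1),$$
$$\beta_\sigma(x,Y_{p+\psi_{a,b}}(x))\ge\tfrac14\,\mathbb E\,g(\xi,a\cdot\xi+b+\tau_2).$$
Integration in $\xi$ yields
$$G_{Q,D}(p+\psi_{a,b})\le4\,\mathbb E\big(\mathcal Rg(a,b+\tau_1)-d\,\mathcal Rg(a,b+\tau_2)\big)_+.$$
Since $|\tau_1-\tau_2|\le2t_1$, Lemma 3 and the Cauchy–Schwarz inequality bound the integral over $(a,b)$ by $Ct_1^{(d-1)/2}\le C\Theta$. This proves (6).

**Combining the bounds.** Iterating both inequalities in (6), and using $B_\phi\subset B(1)$, we find
$$|B_\phi|\le C\big(R\log(2R)\,\Theta\big)^\kappa.$$
The sets $B_\phi$ cover $B$, and $R\le CN$. Hence
$$1\le C\,N^{1+k/2}\sigma^{-k}\Big[N\log(2N)\big(\sigma^{1-1/\ell}N^{m/d}\big)^{\frac{d-1}2}\Big]^\kappa.$$
Raise this to the power $2/(\kappa(d-1))$. The exponent of $\sigma$ becomes $1-\frac1\ell-\frac1{\ell(d-1)}\ge1-\frac2\ell$. The exponent of $N$ becomes
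$$\frac md+\frac2{d-1}\Big(1+\frac{1+k/2}{\kappa}\Big)\le\frac md+\frac4d\cdot\frac76<\frac{m+5}d.$$
The strict inequality absorbs the logarithm. So $N^{(m+5)/d}\ge c\,\sigma^{-(1-2/\ell)}$, which is the claim. ∎

**From values to maps.** The optimal potentials are derivatives of $V$ with respect to the marginals. Accurate maps therefore force accurate values, up to an additive constant.

**Corollary 5.** *Keep the parameters of Theorem 1, with $s\ge d+2$, and let $\alpha\in(0,1]$ and $L\geq1$. Run an $(N,k)$-program, which may depend on $n$, on the empirical measures of two independent $n$-samples. Let $\hat f,\hat g$ be the potentials of a measurably chosen minimizer. Suppose that for every $s$-smooth pair,*
$$\mathbb E\big(\|\hat f\|_{C^{d+1}}^2+\|\hat g\|_{C^{d+1}}^2\big)\le L,\qquad\mathbb E\big(\|\nabla\hat f-\nabla f\|_{L^2(\mu)}^2+\|\nabla\hat g-\nabla f^*\|_{L^2(\nu)}^2\big)\le Ln^{-\alpha}.$$
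*Then $N\ge c\,n^{\alpha\gamma/2}$, where $c$ may also depend on $L$.*

The proof is in Appendix A.4. We also check there that the kernel SoS estimator satisfies both hypotheses with $\alpha=1/2$.

**Discussion and remarks.**

*Remark 1.* Muzellec et al. (2021) motivate their method by observing that subsampled inequality constraints cannot use higher smoothness. Theorem 1 shows that the gain from smoothness also stops for every reformulation with blocks of bounded order. This includes any combination of Nyström models of fixed rank, whatever the kernels, landmarks and regularizers.

*Remark 2.* The results concern programs of the form (2), not arbitrary algorithms. Two features of the model matter. First, the constraints are fixed before the marginals are seen. Second, the guarantee depends on the smoothness of the map and not on bounds for the density of $\mu$. The second feature holds for any program in which, as in Section 2, the true potentials are feasible at small penalty and all feasible potentials are admissible up to their penalty and a small error. We make no claim about programs that need only be accurate for densities with a fixed positive lower bound.

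## 4 Matching programs and sharp exponents

We now construct programs that match Theorem 1. On a small cube, each partial derivative of $f$ is within $\sqrt\varepsilon$ of a polynomial of degree less than $m_k$. Substituting this polynomial in (1) would give an error of order $\sqrt\varepsilon$. We reduce the error to order $\varepsilon$ by mixing two squares, through the identity
$$\sum_\pm\frac{1\pm\omega}2\,(a\mp\sqrt\varepsilon)^2=(a-\omega\sqrt\varepsilon)^2+\varepsilon(1-\omega^2).\tag{9}$$
The Taylor remainder then enters only through the weights. These are positive and smooth, so they need no further semidefinite constraints of larger order.

**Proposition 6.** *Let $d,k\ge2$ and $s\ge m_k+2$. For all small $\varepsilon$, there is an $(N,k)$-program of precision $\varepsilon$ with*
$$N\le C\,\varepsilon^{-\frac d{2m_k}-\frac{2d}{s-2}}.$$

Let $N_s(\varepsilon)$ be the least $N$ for which an $(N,k)$-program of precision $\varepsilon$ exists. It is nonincreasing in $s$. The best exponent that smoothness can provide is therefore
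$$\theta(d,k)=\lim_{s\to\infty}\ \limsup_{\varepsilon\to0}\ \frac{\log N_s(\varepsilon)}{\log(1/\varepsilon)}.$$

**Theorem 7.**

1. *For all $d,k\ge2$,*
$$\frac1{111}\cdot\frac d{2m_k}\le\theta(d,k)\le\frac d{2m_k}.$$
2. *As $\min(d,m_k)\to\infty$, we have $\theta(d,k)=(1-o(1))\,d/(2m_k)$.*
3. *Fix $\vartheta>0$ and put $a=1/(2\vartheta)$. As $d\to\infty$, the least $k$ with $\theta(d,k)\le\vartheta$ is*
$$k=\Big(\frac{(1+a)^{1+a}}{a^a}\Big)^{d+o(d)}.$$

Both statements are proved in Appendix B. For fixed $d$, the exponent is of order $k^{-1/d}$; we do not determine its leading constant in that regime. For $k$ polynomial in $d$, the exponent is linear in $d$. For $k=e^{o(d)}$, it still tends to infinity. The choice $\vartheta=1$ gives the base $3\sqrt3/2$ stated in the introduction.

## References

- A. A. Ahmadi and A. Majumdar. DSOS and SDSOS optimization. *SIAM J. Appl. Algebra Geom.*, 2019.
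- G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 2019.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 2015.
- J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.
- E. Carlen and M. Loss. Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. *Geom. Funct. Anal.*, 1992.
- T. de Fernex, L. Ein and M. Mustață. Multiplicities and log canonical threshold. *J. Algebraic Geom.*, 2004.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
- H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 2019.
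- J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- P. T. Gressman. Geometric averaging operators and nonconcentration inequalities. *Anal. PDE*, 2022.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- T. S. Motzkin and W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. Physics*, 1953.
- B. Muzellec, A. Vacher, F. Bach, F.-X. Vialard and A. Rudi. Near-optimal estimation of smooth transport maps with kernel sums-of-squares. arXiv:2112.01907, 2021.
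- A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- A. Rudi, U. Marteau-Ferey and F. Bach. Finding global minima via kernel approximations. arXiv:2012.11978, 2020.
- D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.
- A. Vacher, B. Muzellec, A. Rudi, F. Bach and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. *COLT*, 2021. arXiv:2101.05380.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.

## Appendix A: Additional proofs

### A.1 Proof of Proposition 2

Let $\mathcal K$ be the feasible set of (2). For $z=(x,y)$, put
$$L_z(w)=f_w(x)+g_w(y)+\pi(w)+\|\Xi(w)\|^2-x\cdot y+\varepsilon.$$
Call $z$ *attainable* if $x\in X$ and $y=\nabla f(x)$ for some $f\in\mathcal F_s$. Every pair with $x\in\Omega'$ and $|y-x|\le c_0$ is attainable, by the choice of $c_0$. Precision on Dirac masses gives $L_z\ge0$ on $\mathcal K$ for attainable $z$.

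**A feasible point for each potential.** Let $f\in\mathcal F_s$ and $T=\nabla f$. For every probability measure $\mu$ on $X$,
$$\inf_{w\in\mathcal K}\int L_{(x,Tx)}(w)\,d\mu(x)\le2\varepsilon.$$
The integral is convex in $w$. It is affine and continuous in $\mu$, which ranges over a weakly compact convex set. By the minimax theorem of Fan (1953), we may exchange the infimum with the supremum over $\mu$. So there is $w_f\in\mathcal K$ with
$$0\le L_{(x,Tx)}(w_f)\le3\varepsilon\qquad(x\in X).\tag{10}$$

**Comparison with the gap.** Let $f=f_p$ with $p\in B$. We can write $L_{(x,y)}(w_f)=F_f(x,y)+u(x)+v(y)$, and (10) reads $0\le u(x)+v(Tx)\le3\varepsilon$. If $x,x'\in\Omega'$ and $|x-x'|\le\sigma$, then $(x,Tx')$ is attainable and $F_f(x,Tx')\le|x-x'|^2$. Hence
$$0\le L_{(x,Tx')}(w_f)\le u(x)-u(x')+4\varepsilon.$$
By symmetry and subdivision of segments, $|u(x)-u(x')|\le4\sigma|x-x'|+4\varepsilon$ for all $x,x'\in\Omega'$.

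For $z=(x,y)\in Z$, the point $x'=T^{-1}y$ lies in $\Omega'$, and $|x-x'|\le2\sqrt{S_p(z)}$. Thus
$$|u(x)+v(y)|\le8\sigma\sqrt{S_p}+7\varepsilon\le S_p/8+135\varepsilon.$$
Since $S_p/4\le F_f\le S_p$ by (1), we get
$$S_p(z)/8-135\varepsilon\le L_z(w_f)\le2S_p(z)+135\varepsilon.\tag{11}$$

**Removing the quadratic penalty.** For attainable $z$, the convex sets
$$\{(\Xi(w),\lambda):w\in\mathcal K,\ \lambda\ge L_z(w)-\|\Xi(w)\|^2\}\qquad\text{and}\qquad\{(\zeta,\lambda):\lambda<-\|\zeta\|^2\}$$
are disjoint. The second is open and projects onto the whole Hilbert space. They are therefore separated by the graph of a function $\zeta\mapsto\lambda_z-2\langle\zeta_z,\zeta\rangle$, and necessarily $\lambda_z\ge\|\zeta_z\|^2$. It follows that
$$\Lambda_z(w):=L_z(w)-\|\Xi(w)-\zeta_z\|^2$$
is nonnegative on $\mathcal K$. This function is affine in $w$.

By (10), $\|\Xi(w_f)-\zeta_z\|\le\sqrt{3\varepsilon}$ whenever $z$ lies on the graph of $\nabla f$. All these graphs contain $z_0=(\mathbf 1,\mathbf 1)$, where $\mathbf 1$ is a corner of $X$. If $z$ lies on the graph of $\nabla f'$, the chain $\Xi(w_f),\zeta_{z_0},\Xi(w_{f'}),\zeta_z$ shows that $\|\Xi(w_f)-\zeta_z\|^2\le27\varepsilon$. With (11), this gives for $p\in B$ and $z\in Z$
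$$S_p(z)/8+38\varepsilon\le\Lambda_z(w_{f_p})+200\varepsilon\le2S_p(z)+335\varepsilon.\tag{12}$$

**Factorization.** This step is the argument of Yannakakis (1991) and Gouveia et al. (2013). Since $\Lambda_z$ is bounded below on $\mathcal K$, it is constant in every direction that leaves all the $A_j$ unchanged. So it is an affine function of the tuple $(A_j(w))_j$. Restrict to the smallest face of the product cone that contains all feasible tuples. This face is a product of semidefinite cones, and Slater's condition holds in it. Conic duality gives $c_z\ge0$ and $B_j(z)\succeq0$ with
$$\Lambda_z(w)=c_z+\sum_{j=1}^N\langle A_j(w),B_j(z)\rangle\qquad(w\in\mathcal K).$$

**Discretization.** We round the factors, an idea also used by Briët et al. (2015). Fix a finite $\sigma$-net $Z_0\subset Z$. Consider the seminorms $\|v\|_j=\max_{z\in Z_0}|B_j(z)^{1/2}v|$. Write $A_j(w_{f_p})=\sum_{i\le k}v_{ji}v_{ji}^\top$. By (12), $\|v_{ji}\|_j\le C$.

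In a seminormed space of dimension at most $k$, the ball of radius $C$ has a $\sigma/\sqrt{kN}$-net with at most $(C\sqrt N/\sigma)^k$ points. Let $\mathcal D$ consist of the function $z\mapsto c_z+200\varepsilon$ and the functions $z\mapsto v^\top B_j(z)v$, for $j\le N$ and $v$ in the $j$-th net. It has the stated cardinality.

Replace each $v_{ji}$ by a nearest point of its net. By the triangle inequality in $\mathbb R^{kN+1}$, the square root of the middle term of (12) changes by at most $\sigma$. That term is at least $38\sigma^2$, so it changes by a bounded factor. This proves the claim on $Z_0$.

Finally, extend the elements of $\mathcal D$ to $Z$ by a Borel nearest-point map onto $Z_0$. This moves $\sqrt{S_p}$ by at most $3\sigma$, and so changes $S_p+\sigma^2$ by a bounded factor. ∎

### A.2 Proof of Lemma 3

On $L^2([0,1]^{d-1}\times\mathbb R)$, let $U$ be translation by $\tau$ in the last variable, and let
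$$\mathcal R_ig(\dots,a_i,\dots,b)=\int_0^1g(\dots,\xi_i,\dots,b+a_i\xi_i)\,d\xi_i.$$
These operators preserve nonnegativity, each $\mathcal R_i$ commutes with $U$, and $\mathcal R=\mathcal R_{d-1}\cdots\mathcal R_1$.

Take the Fourier transform in $b$. At frequency $\omega$, the operator $\mathcal R_i$ has kernel $e^{\mathrm i\omega a_i\xi_i}$, so its norm is at most $\sqrt{2\pi/|\omega|}$ by Plancherel's theorem. Since $|1-e^{-\mathrm i\omega\tau}|^2\le2|\omega\tau|$, we obtain
$$\|(1-U^{-1})\mathcal R_i\|\le\sqrt{4\pi|\tau|}.$$

Put $g_0=g$ and $g_i=\mathcal R_ig_{i-1}$. Define $r_0=Ug$ and $r_i=\big((1-U^{-1})\mathcal R_ir_{i-1}\big)_+$. Then $\|r_i\|_2\le(4\pi|\tau|)^{i/2}\|g\|_2$. By induction, $0\le r_i\le\mathcal R_ir_{i-1}\le Ug_i$. Consequently
$$\mathcal R_ir_{i-1}\le U^{-1}\mathcal R_ir_{i-1}+r_i\le g_i+r_i.$$
We claim that $Ug_i\le i\,g_i+r_i$. This holds for $i=0$. Applying $\mathcal R_i$ to the inequality for $i-1$ and using the last display gives it for $i$. The case $i=d-1$ proves the lemma. ∎

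### A.3 Proof of Lemma 4

Let $E$ be the set in question. We may assume $|E|>0$. Put $M=\binom{d+m}d$. For $M$ points of $E$, let $\Delta$ be the determinant of the values of the monomials of degree at most $m$ at these points. Complete $(q_i)$ to an orthonormal basis of $\mathcal P_m$. This change of basis preserves $|\Delta|$, and at least $Md/(d+1)$ rows then have entries bounded by $\delta$. So
$$|\Delta|\le C\delta^{Md/(d+1)}.\tag{13}$$

We now choose the points at random. Let $(X_1,\dots,X_d)$ be uniform on $E$. We draw real numbers $U(\alpha_1,\dots,\alpha_i)$ for $i=1,\dots,d$ in turn. Given the earlier levels, those of level $i$ are independent, and $U(\alpha_1,\dots,\alpha_i)$ has the law of $X_i$ given
$$X_1=U(\alpha_1),\ \dots,\ X_{i-1}=U(\alpha_1,\dots,\alpha_{i-1}).$$
For $|\alpha|\le m$, the point $x^{(\alpha)}=(U(\alpha_1),\dots,U(\alpha_1,\dots,\alpha_d))$ is uniform on $E$. Define
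$$P_\alpha(x)=\prod_{i=1}^d\ \prod_{0\le j<\alpha_i}\big(x_i-U(\alpha_1,\dots,\alpha_{i-1},j)\big).$$
The polynomial $P_\alpha$ is $x^\alpha$ plus terms of lower degree. It vanishes at $x^{(\alpha')}$ whenever $\alpha'$ precedes $\alpha$ lexicographically. Hence $|\Delta|=\prod_\alpha|P_\alpha(x^{(\alpha)})|$.

We use the one-dimensional logarithmic Hardy–Littlewood–Sobolev inequality (Carlen and Loss, 1992). It states that independent bounded variables $W,W'$ with a common density and finite differential entropy $H(W)$ satisfy
$$\mathbb E\log|W-W'|\ge H(W)-C,$$
with $C$ absolute. Apply it conditionally to each factor of $P_\alpha(x^{(\alpha)})$. The conditional entropies of $(X_1,\dots,X_d)$ are nonpositive and sum to $\log|E|$, so they are finite.

By symmetry among $\alpha_1,\dots,\alpha_d$ and $m-|\alpha|$, we have $\sum_\alpha\alpha_i=Mm/(d+1)$ for every $i$. Therefore
$$\mathbb E\log|\Delta|\ge\frac{Mm}{d+1}\sum_{i=1}^d\big(H(X_i\mid X_1,\dots,X_{i-1})-C\big)=\frac{Mm}{d+1}\big(\log|E|-Cd\big).$$
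Comparison with (13) gives $|E|^m\le C\delta^d$. ∎

### A.4 Proof of Corollary 5

Constants may depend on $L$ here. The space $C^d(X)$ embeds in $H^d(X)$, a reproducing kernel Hilbert space with bounded kernel. Hence, for every $\mu$,
$$\mathbb E\sup_{\|\varphi\|_{C^d}\le1}|\langle\varphi,\hat\mu-\mu\rangle|^2\le C/n.\tag{14}$$
The value $V(\delta_0,\delta_0)$ is finite, since it is attained. The variable $V(\hat\mu,\hat\nu)$ is bounded above by a constant, and below by $V(\delta_0,\delta_0)-2\|\hat f\|_\infty-2\|\hat g\|_\infty$, so it is integrable.

The empirical objective is unbiased at each fixed $w$, so $\mathbb EV(\hat\mu,\hat\nu)\le V(\mu,\nu)$. Inserting the empirical minimizer in the population problem and using (14) gives a converse bound. Thus
$$|V(\mu,\nu)-\mathbb EV(\hat\mu,\hat\nu)|\le Cn^{-1/2}.\tag{15}$$

For $\tau\in[0,1]$, put
$$f_\tau=\tau f+(1-\tau)|x|^2/2,\qquad a_\tau(x)=\tau x,\qquad b_\tau(x)=\nabla f_\tau(\tau x).$$
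The images $\mu_\tau,\nu_\tau$ of $\mu$ under $a_\tau,b_\tau$ form an $s$-smooth pair, with cost $O(\tau)=\int a_\tau\cdot b_\tau\,d\mu$. Generate their samples by applying $a_\tau$ and $b_\tau$ to two fixed independent samples from $\mu$, whose empirical measures we call $\hat\mu$ and $\hat\mu'$. Let $W(\tau)$ be the expected empirical value.

The minimizer at $\tau$ is feasible at $\tau'$. Taylor's formula therefore gives
$$W(\tau')-W(\tau)\le(\tau'-\tau)\,\mathbb E\big[\langle\nabla\hat f(a_\tau)\cdot\dot a_\tau,\hat\mu\rangle+\langle\nabla\hat g(b_\tau)\cdot\dot b_\tau,\hat\mu'\rangle\big]+C(\tau'-\tau)^2.$$
Since $s\ge d+2$, the two integrands have $C^d$ norms at most $C\|\hat f\|_{C^{d+1}}$ and $C\|\hat g\|_{C^{d+1}}$. By (14), replacing $\hat\mu$ and $\hat\mu'$ by $\mu$ changes the expectation by $O(n^{-1/2})$. By the risk bound, replacing $\nabla\hat f(a_\tau)$ by $b_\tau$ and $\nabla\hat g(b_\tau)$ by $a_\tau$ then changes it by $O(n^{-\alpha/2})$. What remains is the derivative of the cost at $\tau$.

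So the difference $\Delta(\tau)=W(\tau)-\mathrm{OT}(\mu_\tau,\nu_\tau)$ satisfies, for all $\tau,\tau'$,
$$\Delta(\tau')-\Delta(\tau)\le Cn^{-\alpha/2}|\tau'-\tau|+C(\tau'-\tau)^2.$$
Summing over fine partitions of $[0,1]$ in both directions gives $|\Delta(1)-\Delta(0)|\le Cn^{-\alpha/2}$. The number $\Delta(0)=V(\delta_0,\delta_0)$ does not depend on $(\mu,\nu)$. By (15), subtracting it from $\pi$ yields a program of precision $Cn^{-\alpha/2}$, and Theorem 1 applies. ∎

**The kernel estimator.** Take the program of Section 2 with $s\ge2d+2$, and with enough filling points that $\lambda:=n^{-1/2}\ge\lambda_0$. Put $\hat R=1+\|\hat f\|_{H^s}+\|\hat g\|_{H^s}$. By (3), the function
$$\hat F(x,y)=\hat f(x)+\hat g(y)-x\cdot y+\lambda(\hat R+\operatorname{tr}\hat A)$$
is nonnegative on $X'\times X'$. Let $e_n$ be the sum of the norms of $\hat\mu-\mu$ and $\hat\nu-\nu$ in the dual of $H^s(X')$. Comparing the minimizer with $(f,f^*)$ gives
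$$\int\hat F(x,\nabla f(x))\,d\mu+\lambda\hat R^2/2\le C\hat R(\lambda+e_n).$$
All moments of $e_n/\lambda$ are bounded, and hence so are those of $\hat R$. Since $\hat F\ge0$ and its first and second derivatives are $O(\hat R)$, we have $|\nabla\hat F|^2\le C\hat R\hat F$ on $X\times X$. On the graph of $\nabla f$, the two components of $\nabla\hat F$ are the errors of the two maps. Both hypotheses of Corollary 5 follow, with $\alpha=1/2$.

## Appendix B: Proofs from Section 4

### B.1 Proof of Proposition 6

It suffices to reach precision $C\varepsilon$. Write $m=m_k$.

We first use the decomposition of Motzkin and Wasow (1953). The compact set $\{\frac14I\preceq M\preceq I\}$ lies in the interior of the cone generated by finitely many matrices $ee^\top$. Near each of its points, $M$ is a combination of these matrices with strictly positive coefficients that are affine in $M$. A partition of unity gives smooth positive coefficients on the whole set. By (1),
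$$F_f(x,y)=\sum_ec_e(x,y)\,\big(e\cdot y-\partial_ef(x)\big)^2,\qquad c_e\ge c,\quad\|c_e\|_{C^{s-2}}\le C.\tag{16}$$

**The program.** Let $\rho\asymp\varepsilon^{1/(s-2)}$ and $h\asymp\varepsilon^{1/(2m)}$ be reciprocals of integers. The potentials $f_w,g_w$ are continuous, and are polynomials of degree at most $s$ in each variable on every cube of the $\rho$-grid. Partition $X\times X$ into boxes $K$ of side $h\rho$ in $x$ and side $\rho$ in $y$.

Let $(b_{K,\iota})_\iota$ be the tensor Bernstein basis of degree $s$ on $K$, whose elements are nonnegative on $K$. The vector
$$v_e(x,y)=\big(e\cdot y,\ (x^\alpha)_{|\alpha|<m}\big)$$
has length $\binom{d+m-1}d+1\le k$. Introduce blocks $A_{K,e,\iota}\succeq0$ and impose
$$\Big|f_w(x)+g_w(y)-x\cdot y-\sum_{e,\iota}b_{K,\iota}\;v_e^\top A_{K,e,\iota}\,v_e\Big|\le C_2\varepsilon\tag{17}$$
at the points of an equispaced grid in $K$ with $s+2m+1$ points per side. There is no penalty. Each box contributes a bounded number of blocks and scalar inequalities, so $N\le Ch^{-d}\rho^{-2d}$, as required.

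**Lower bound on the value.** On $K$, the expression in (17) is a polynomial of degree at most $s+2m$ in each variable. By interpolation, it is $O(\varepsilon)$ on all of $K$. The sum in (17) is nonnegative, so $f_w(x)+g_w(y)\ge x\cdot y-C\varepsilon$. Hence $V\ge\mathrm{OT}-C\varepsilon$.

**Upper bound on the value.** Let $f\in\mathcal F_s$. Take for $f_w,g_w$ the piecewise Lagrange interpolants of $f,f^*$, whose errors are $O(\rho^s)=O(\varepsilon)$. We must find blocks that satisfy (17).

Fix $K$ and $e$. Let $P$ be the Taylor polynomial of $\partial_ef$ of degree $m-1$ at the centre of the $x$-cube of $K$, and put $\omega=(\partial_ef-P)/\sqrt\varepsilon$. Use coordinates in which $K$ is a unit cube. Then $\omega=O(\rho)$, and for $1\le i\le s-2$ the derivatives of order $i$ of $\omega$ and of $c_e$ are $O(\rho^i)$. By (9),
$$c_e\,(e\cdot y-\partial_ef)^2=\sum_\pm\frac{c_e(1\pm\omega)}2\,\big(e\cdot y-P\mp\sqrt\varepsilon\big)^2+O(\varepsilon).$$

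Replace each weight $c_e(1\pm\omega)/2$ by its Taylor polynomial of degree $s-3$. The error is $O(\rho^{s-2})=O(\varepsilon)$. This polynomial has constant term at least $c$, and its other coefficients are $O(\rho)$. Its Bernstein coefficients are therefore positive for small $\varepsilon$.

Each square above is a positive semidefinite quadratic form in $v_e$. Summing over $e$ in (16), we obtain blocks that satisfy (17) when $C_2$ is a large enough constant. Hence $V\le\mathrm{OT}+C\varepsilon$ on $s$-smooth pairs. ∎

### B.2 Proof of Theorem 7

The upper bound $\theta(d,k)\le d/(2m_k)$ follows from Proposition 6. Since $k\le\binom{d+m_k}d$, condition (4) holds as soon as
$$\prod_{i=1}^d\frac{m+i}{m_k+i}\ge2\ell(d+1)\binom{d+\ell}d.\tag{18}$$

**Part 1.** Take $\ell=3$ and $m=32m_k$. Each factor on the left of (18) increases with $m_k$, so the product is at least $\binom{d+32}d/(d+1)$. It suffices to show that
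$$\binom{d+32}d\ge6(d+1)^2\binom{d+3}3.$$
For $d=2$ this reads $561\ge540$. It passes from $d$ to $d+1$ because $(d+33)(d+1)^2\ge(d+2)^2(d+4)$. Theorem 1 then gives
$$\theta(d,k)\ge\frac d{6(32m_k+5)}\ge\frac d{222\,m_k}.$$

**Part 2.** Fix $\ell\ge3$ and take $m=\lceil(1+1/\ell)m_k\rceil$. If $m_k\ge m_0:=\ell(\ell+2)$, the left side of (18) is at least
$$\prod_{i=1}^d\Big(1+\frac{m_0/\ell}{m_0+i}\Big)=\binom{d+m_0+\ell+2}d\Big/\binom{d+m_0}d.$$
This is a polynomial in $d$ of degree $\ell+2$, while the right side of (18) has degree $\ell+1$. So (18) holds once $d$ is large in terms of $\ell$, and then
$$\theta(d,k)\ge\Big(1-\frac2\ell\Big)\frac d{2\big((1+1/\ell)m_k+6\big)}.$$
Let $\min(d,m_k)\to\infty$, and then let $\ell\to\infty$.

**Part 3.** For $b>0$, put $k_b=\binom{d+\lceil bd\rceil}d$. Then $m_{k_b}=\lceil bd\rceil$, so $\theta(d,k_b)\to1/(2b)$ by Part 2. The exponent $\theta(d,k)$ is nonincreasing in $k$. Hence, for $b<a<b'$ and large $d$, the least $k$ with $\theta(d,k)\le\vartheta$ lies between $k_b$ and $k_{b'}$. By Stirling's formula, $k_b^{1/d}\to(1+b)^{1+b}/b^b$. Letting $b$ and $b'$ tend to $a$ completes the proof. ∎
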